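# Priced Opinion Dynamics with Varying Susceptibility to Persuasion: A Cost Dichotomy under Polynomial Convergence Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Opinion Susceptibility Problem asks how the agents' resistance to persuasion should be changed to minimize the sum of their equilibrium opinions. It is solvable in polynomial time when changes are free, and NP-hard under an L0 or L1 budget. This paper classifies every lower semicontinuous cost of change, when the cost is charged at a price or budgeted in expectation and the convergence time $H$ of the dynamics is polynomial.

A cost $C$ is called *balanced* if $C(\sqrt{xy})\le (C(x)+C(y))/2$ for all susceptibilities $x,y$ up to its smallest zero. For balanced costs that can be tabulated efficiently, the global optimum is found to additive error $\varepsilon$ on every network, in time polynomial in the input length, $H$ and $1/\varepsilon$. The objective is neither convex nor submodular, and the algorithm rests on a linear program over distributions in convex order. For every unbalanced cost, some constant error per agent is NP-hard to achieve. This holds on bounded-degree weighted undirected networks with constant $H$ in which every agent has that cost or is fixed.

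For the $L_p$ cost, the boundary is exactly whether a susceptibility may fall below $1/\max\{p,1\}$ of its initial value. A strict budget can remain NP-hard even for balanced costs.

## 1 Introduction

Changing how easily people are persuaded takes effort, and different ways of measuring the effort give different optimization problems. This paper determines which measures leave the problem tractable.

### 1.1 Background

In the models of DeGroot [1] and Friedkin and Johnsen [2], agents repeatedly average the opinions they hear. In the latter, agent $i$ also places a weight $\alpha_i$, its resistance, on its innate opinion. Abebe et al. [3] proposed choosing the resistances to optimize the sum of the equilibrium opinions. Chan et al. [4] showed that this non-convex problem is solvable in polynomial time when each $\alpha_i$ may be chosen freely in an interval $[l_i,u_i]$.

Costly changes have been studied one cost at a time. The L0-budgeted variant is NP-hard [3]. Lee [5] and Chan and Lee [6] proved the same for the L1-budgeted variant, with an exponentially small gap. Their reduction needs an optimal solution to concentrate its budget on few agents, and the network is tuned so that this happens. Marumo et al. [7] introduced general $L_p$ budgets and, for $p\ge1$, gave a projected gradient method that approaches stationary points. Tian et al. [8] recently convexified a related problem, which has no cost of change, by passing to social-power coordinates. These works do not say whether hardness is the inevitable result of charging for changes.

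### 1.2 Objectives and results

The objective is to locate the boundary for all costs at once. Write $\beta_i=1-\alpha_i$ for the susceptibility of agent $i$. A cost function is a lower semicontinuous map $C:[0,1]\to[0,\infty]$ that vanishes at the initial susceptibility. Let $\beta^\circ$ be its smallest zero. The cost is **balanced** if

$$C(\sqrt{xy})\le \frac{C(x)+C(y)}2\qquad\text{for all }x,y\in[0,\beta^\circ].\tag{1}$$

An opinion passing through two agents is damped by the product of their susceptibilities. Condition (1) says that a given damping is obtained most cheaply by treating the two agents equally. It places no restriction on the cost of making an agent more susceptible.

The total cost may be added to the objective at a price, bounded in expectation, or bounded strictly. The *horizon* $H$, defined in Section 2, bounds the convergence time of the dynamics and is at most $1/\min_i l_i$.

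**Theorem 1.1** (Dichotomy).

(a) Suppose every agent has a balanced cost that can be tabulated efficiently (Definition 2.3). Then the priced and the expected-budget variants can be solved to additive error $\varepsilon$ in time polynomial in the input length, $H$ and $1/\varepsilon$.

(b) For every unbalanced cost $C$ there is $\varepsilon_0>0$ such that, unless P = NP, none of the three variants can be solved to additive error $\varepsilon_0n$ in polynomial time, where $n$ is the number of agents. This holds when every agent either has cost $C$ or is fixed, the network is a weighted undirected graph of bounded degree, and $H\le14$.

Table 1 gives examples. Its last row, with $p=1$, describes a campaign in which each unit of effort multiplies or divides a susceptibility by a fixed factor.

**Table 1:** Classification of some costs.

| Cost of moving from $\alpha^{(0)}$ to $\alpha\in[l,u]$ | Balanced exactly when |
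|---|---|
| Zero | always |
| $L_p$ cost, $0\le p\le1$ | $u=\alpha^{(0)}$ |
| $L_p$ cost, $p>1$ | $1-u\ge(1-\alpha^{(0)})/p$ |
| $\lvert\ln\frac{1-\alpha}{1-\alpha^{(0)}}\rvert^p$, with $p\ge1$ and $\alpha^{(0)}<1$ | always |

Thus the priced quadratic cost is tractable as long as no susceptibility can be more than halved, and hard for every wider range. Part (b) also gives constant-gap hardness for the L0-, L1- and all other finite $L_p$-budgeted problems. It shows that the budget concentration used in [5][6] can be forced for every cost that violates (1).

Several ideas in the proofs have earlier sources. Rounding distributions at a common quantile comes from submodular minimization; see Lovász [9] and Bach [10]. Improvement in convex order is used in risk sharing [11], and Lemma 5.5 is a rearrangement argument of the kind given by Lorentz [12]. An alternative between a tight linear program and a reduction from maximum cut also appears in the theorem of Thapper and Živný [13] on finite-valued constraint problems.

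These results do not apply directly. Two agents in series can contribute $\beta_1\beta_2$ or $-\beta_1\beta_2$ to the objective, depending on their innate opinions. So the objective is not submodular, and it is not convex in either $\beta$ or $\ln\beta$. The main new step is Lemma 5.4, which uses the fact that each opinion is determined by a single averaging equation.

### 1.3 Outline

Section 2 defines the model and the variants. Section 3 proves the hardness result. Section 4 collects properties of the costs and the objective, Section 5 analyses the relaxation, and Section 6 gives the algorithm. Section 7 applies the results to $L_p$ costs, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Opinion dynamics model studied

The agents $[n]$ have innate opinions $s\in[0,1]^n$. Agent $i$ *listens to* agent $j$ with weight $P_{ij}$, where $P$ is row-stochastic. The network is *undirected* if $P$ is the random-walk matrix of a weighted undirected graph. With $B=\operatorname{Diag}(\beta)$, one round of the dynamics is
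$$z\mapsto s+B(Pz-s).$$
The resistance bounds require $\beta_i\in[1-u_i,1-l_i]$. The **horizon**
$$H:=\Big\|\sum_{t\ge0}\big(\operatorname{Diag}(\mathbf 1-l)P\big)^t\Big\|_\infty$$
is assumed finite. Then every $0\le\beta\le\mathbf 1-l$ has a unique equilibrium $z(\beta)\in[0,1]^n$, which the dynamics approach to within $\varepsilon$ in $O(H\log(1/\varepsilon))$ rounds. The objective is $f(\beta):=\mathbf 1^Tz(\beta)$.

An agent is *fixed* if $l_i=u_i$. A fixed agent is *stubborn* if $\beta_i=0$. It is a *follower of $j$* if $\beta_i=1$ and it listens only to $j$.

**Lemma 2.1** (Approximate Equilibria). Let $0\le\beta,\beta'\le\mathbf 1-l$. If $\|q-s-B(Pq-s)\|_\infty\le\delta$, then $\|q-z(\beta)\|_\infty\le H\delta$. In particular, $\|z(\beta')-z(\beta)\|_\infty\le H\|\beta'-\beta\|_\infty$.

*Proof.* The residual equals $(I-BP)(q-z(\beta))$, and $\|(I-BP)^{-1}\|_\infty\le H$. For $q=z(\beta')$, the residual is $(B'-B)(Pq-s)$. ∎

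### 2.2 Opinion Susceptibility Problem and its variants

Each agent has an initial susceptibility $\beta_i^{(0)}$ and a lower semicontinuous cost $C_i:[0,1]\to[0,\infty]$. The cost is zero at $\beta_i^{(0)}$ and infinite outside $[1-u_i,1-l_i]$. Write $\operatorname{cost}(\beta):=\sum_iC_i(\beta_i)$. All numerical inputs are rational.

**Definition 2.2** (The Three Variants).

- Given a price $\lambda>0$, the *priced variant* minimizes $F(\beta):=f(\beta)+\lambda\operatorname{cost}(\beta)$.
- Given $b>0$, the *strict-budget variant* minimizes $f(\beta)$ subject to $\operatorname{cost}(\beta)\le b$.
- Given $b>0$, the *expected-budget variant* asks for an explicitly listed finite distribution of vectors $\beta$ that minimizes $\mathbb Ef(\beta)$ subject to $\mathbb E\operatorname{cost}(\beta)\le b$.

The problem of [5] is the strict-budget variant with the L1 cost. The algorithm will read the costs only through finite tables.

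**Definition 2.3** (Menu). A *$\delta$-menu* for $C$ is a finite set of rationals $x$ with rational *listed costs* $\gamma(x)\ge C(x)$, having the following property. Whenever $C(\beta)<\infty$, some menu point $x$ satisfies $|x-\beta|\le\delta$ and $\gamma(x)\le C(\beta)+\delta$. The costs *can be tabulated efficiently* if a $\delta$-menu for each $\lambda C_i$ is computable in time polynomial in $1/\delta$ and the length of the input, including $\lambda$.

For the costs in Table 1 with fixed rational $p$, a grid on the permitted interval together with $\beta^{(0)}$ gives a menu, because rounding towards $\beta^{(0)}$ never increases the cost.

## 3 NP-hardness for Unbalanced Costs

Fix an unbalanced cost $C$. This section reduces from maximum cut in graphs of maximum degree three. By the APX-hardness of that problem [14], there is $\gamma_0>0$ such that finding a cut within $\gamma_0N$ edges of the maximum, on $N$ vertices, is NP-hard. All constants below depend only on $C$ and are built into the reduction, so $C$ need not be computable.

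Each vertex will be represented by two agents in series. The first lemma makes such a pair behave as a binary variable.

**Lemma 3.1** (Symmetry Breaking). There are $W,\omega>0$ and $a_0<a_1$ such that the minimizers over $[0,1]^2$ of
$$G_{W,\omega}(x,y):=Wxy+\omega(x+y)+C(x)+C(y)$$
are exactly $(a_0,a_1)$ and $(a_1,a_0)$.

*Proof.* Choose $0\le x_0<y_0\le\beta^\circ$ violating (1). Both $C(x_0)$ and $C(y_0)$ are finite. Let $\Phi(W,\omega)$ be the minimum of $G_{W,\omega}$, and let $\Phi_=(W,\omega)$ be its minimum on the diagonal. The minima are attained by lower semicontinuity. Both functions are finite and concave on $\mathbb R^2$, hence continuous.

We first show that $\Phi(W,0)<\Phi_=(W,0)$ for some $W>0$. Suppose not. Then every $G_{W,0}$ with $W>0$ has a minimizer $(m,m)$. If $(m',m')$ is another, then
$$G_{W,0}(m,m')=\Phi(W,0)-\tfrac W2(m-m')^2,$$
so $m=m'$. Thus $m=m(W)$ is well defined. It is continuous, because by lower semicontinuity every limit point of $m(W')$ as $W'\to W$ gives a diagonal minimizer at $W$.

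Comparison with $(\beta^\circ,\beta^\circ)$ gives $Wm^2+2C(m)\le W(\beta^\circ)^2$. As $W\to0$, every limit point of $m(W)$ is therefore a zero of $C$ in $[0,\beta^\circ]$. Hence $m(W)\to\beta^\circ$. There are now two cases.

- If $x_0>0$, comparison with $(x_0,x_0)$ gives $m^2\le x_0^2+2C(x_0)/W$. Since $x_0<\sqrt{x_0y_0}<\beta^\circ$, some $W$ has $m(W)=\sqrt{x_0y_0}$. For this $W$, we have $G_{W,0}(x_0,y_0)<G_{W,0}(m,m)$, a contradiction.
- If $x_0=0$, then $0<C(0)<\infty$. Comparison with $(0,\beta^\circ)$ gives $Wm^2+2C(m)\le C(0)$. As $W\to\infty$, we get $m\to0$ and hence $2C(0)\le C(0)$, again a contradiction.

It follows that the open set $\{W,\omega>0:\Phi<\Phi_=\}$ is nonempty. A concave function is differentiable almost everywhere, so we may choose a point of this set at which $\Phi$ is differentiable. For any minimizer $(x,y)$ there, the affine function $(W',\omega')\mapsto G_{W',\omega'}(x,y)$ touches $\Phi$ from above. Hence $\nabla\Phi=(xy,x+y)$. This determines the unordered pair $\{x,y\}$, and $x\ne y$ because $\Phi<\Phi_=$. ∎

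Fix these constants, and write $G$ and $\Phi$ for the function and its minimum. Given a graph $(V,E)$ of maximum degree three with $N$ vertices, colour it properly with the colours $1,\dots,4$. Orient each edge from its higher colour to its lower colour. Let $d_g$, $d_g^{\rm in}$ and $d_g^{\rm out}$ be the degrees of vertex $g$, and put
$$\bar a:=\frac{a_0+a_1}2,\qquad \kappa_g:=d_g\bar a+\frac{Wa_0a_1}{\omega}d_g^{\rm in},\qquad \rho:=\frac{2W}{2W+\omega}.$$

Let $\tau>0$ be small. For each vertex $g$, create two agents with innate opinion $0$ and cost $C$.

- Agent $v_g$ has susceptibility $x_g$. It listens with weight $\tau$ to $v_h$ for each arc $g\to h$. Its remaining weight goes to a new stubborn agent with opinion $\frac{1-\tau\kappa_g}{2(1-\tau d_g^{\rm out})}$, which lies in $(0,1)$ for small $\tau$.
- Agent $v'_g$ has susceptibility $y_g$. It listens with weight $\rho$ to $v_g$ and with weight $1-\rho$ to a new stubborn agent with opinion $1$.

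The next lemma analyses this network under the weighted objective
$$\Psi(x,y):=\sum_{g\in V}\big[2\omega\,z(v_g)+(2W+\omega)\,z(v'_g)+C(x_g)+C(y_g)\big].$$

**Lemma 3.2** (Decoding a Cut). There are rational constants $\tau,\sigma>0$ with the following property. If $\Psi(x,y)\le\min\Psi+\sigma N$, then $S:=\{g:x_g<y_g\}$ defines a cut within $\gamma_0N$ edges of the maximum.

*Proof.* The equilibrium equation of $v_g$ reads $z(v_g)=x_g(1+\eta_g)/2$, where
$$\eta_g=\tau\Big(\sum_{g\to h}2z(v_h)-\kappa_g\Big).$$
Every $\eta_g$ is $O(\tau)$, so $\eta_g=\tau(\sum_{g\to h}x_h-\kappa_g)+O(\tau^2)$. Also $(2W+\omega)z(v'_g)=Wx_gy_g(1+\eta_g)+\omega y_g$. Therefore, at every point of finite cost,
$$\Big|\Psi-\sum_gG(x_g,y_g)-\tau Q\Big|\le L\tau^2N,\qquad Q:=\sum_g(Wx_gy_g+\omega x_g)\Big(\sum_{g\to h}x_h-\kappa_g\Big).\tag{2}$$
Here $L$ is a constant independent of $\tau$. As the degrees are bounded, we may take $L$ so large that moving one pair $(x_g,y_g)$ by $d$ in the maximum norm changes $Q$ by at most $Ld$.

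For $S\subseteq V$, its *pure configuration* has the pair $(a_0,a_1)$ on $S$ and $(a_1,a_0)$ elsewhere. In a pure configuration $x_gy_g=a_0a_1$ for every $g$. Up to terms independent of $S$, we then have
$$Q=\omega\sum_{gh\in E}x_gx_h+\sum_g\big(Wa_0a_1d_g^{\rm in}-\omega\kappa_g\big)x_g=\omega\sum_{gh\in E}(x_g-\bar a)(x_h-\bar a).$$
Thus $Q=Q_0-\Delta\operatorname{cut}(S)$, where $\Delta:=\omega(a_1-a_0)^2/2$ and $Q_0$ does not depend on $S$. By (2),
$$\min\Psi\le N\Phi+\tau(Q_0-\Delta\operatorname{maxcut})+L\tau^2N.\tag{3}$$

Let $0<\zeta<(a_1-a_0)/2$. By compactness and lower semicontinuity, there is $\nu>0$ such that $G\ge\Phi+\nu$ at all points at distance at least $\zeta$ from both minimizers. Require $\tau L\le\nu$.

Given $(x,y)$, move its pairs one at a time to the pure configuration of $S=\{g:x_g<y_g\}$. A pair at distance less than $\zeta$ from a minimizer moves to that minimizer, which increases $\sum G+\tau Q$ by at most $\tau L\zeta$. Moving any other pair does not increase it, since $G$ falls by at least $\nu$. Hence
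$$\Psi(x,y)\ge N\Phi+\tau(Q_0-\Delta\operatorname{cut}(S))-\tau L\zeta N-L\tau^2N.$$
Together with (3) and the hypothesis, this gives
$$\Delta\,(\operatorname{maxcut}-\operatorname{cut}(S))\le(L\zeta+2L\tau+\sigma/\tau)N.$$
Choosing $\zeta$, then $\tau$, then $\sigma$ sufficiently small proves the lemma. ∎

It remains to remove the weights from the objective and the directions from the network.

**Theorem 3.3.** Part (b) of Theorem 1.1 holds.

*Proof.* **Unit weights.** Take a large integer constant $K$. Give each $v_g$ exactly $\lfloor2\omega K\rfloor$ followers, give each $v'_g$ exactly $\lfloor(2W+\omega)K\rfloor$ followers, and set $\lambda=K$. Then $n=\Theta(N)$, and $|F/K-\Psi|\le4N/K$ at every point of finite cost.

**Undirected rational data.** Assign level $0$ to the stubborn agents, the colour of $g$ to $v_g$, level $5$ to $v'_g$, and level $6$ to the followers. Every non-stubborn agent listens only to lower levels. So $(\operatorname{Diag}(\mathbf 1-l)P)^7=0$, and the horizon is at most $7$.

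Replace $\rho$ and the boundedly many distinct innate opinions by close rationals. Then replace each arc $i\to j$ leaving a non-stubborn agent by an undirected edge of weight $\Lambda^{-\operatorname{level}(i)}P_{ij}$, where $\Lambda$ is a large integer constant. The degrees are bounded, and each non-stubborn row of $P$ changes by $O(K/\Lambda)$ in the $1$-norm.

Apply Lemma 2.1 in the old network, with $q$ the equilibrium of the new one. It shows that these changes move all equilibrium opinions by an arbitrarily small amount, uniformly in $(x,y)$. For suitable constants, therefore,
$$|F/K-\Psi|\le\sigma N/4\qquad\text{and}\qquad\|(\operatorname{Diag}(\mathbf 1-l)P)^7\|_\infty\le\tfrac12.$$
The second bound gives $H\le14$.

**The priced variant.** Choose a rational constant $\varepsilon_0>0$ with $2\varepsilon_0n\le K\sigma N/2$. Any solution with $F\le\min F+2\varepsilon_0n$ satisfies the hypothesis of Lemma 3.2, and so yields a cut within $\gamma_0N$ of the maximum.

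**The budgeted variants.** The initial vector has $F\le n$, so a priced optimum has cost at most $n/\lambda$. Try each budget $b=k\varepsilon_0n/\lambda$ with $1\le k\le\lceil1/\varepsilon_0\rceil$. One of them exceeds the cost of that optimum by an amount between $0$ and $\varepsilon_0n/\lambda$.

For this budget, a solution with additive error $\varepsilon_0n$ has $F\le\min F+2\varepsilon_0n$. In the expected-budget variant this holds in expectation, and hence for some listed vector. Decoding all the returned vectors and keeping the largest cut completes the reduction. ∎

## 4 Properties of the Costs and the Objective Function

Throughout Sections 4 to 6 the costs are balanced. The price is absorbed into them, so that $\lambda=1$.

### 4.1 The relaxed cost

A balanced cost may be irregular above $\beta^\circ$. Define its *relaxed cost* $\hat C$ to equal $C$ on $[0,\beta^\circ]$, and to be the convex envelope of $C$ on $[\beta^\circ,1]$. That is, for $\beta\ge\beta^\circ$,
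$$\hat C(\beta):=\min\{tC(x)+(1-t)C(y):\ \beta=tx+(1-t)y,\ \ x,y\in[\beta^\circ,1],\ t\in[0,1]\},$$
with $0\cdot\infty=0$. The minimum is attained by lower semicontinuity. We have $\hat C\le C$, and $\hat C$ is infinite outside the permitted interval. The algorithm never evaluates $\hat C$.

**Lemma 4.1** (Shape of the Relaxed Cost).

(i) $\hat C$ is nonincreasing on $[0,\beta^{(0)}]$ and nondecreasing on $[\beta^{(0)},1]$.

(ii) If $\beta,\beta'\in[0,1]$, $r\ge1$ and $r\beta'\le\beta$, then $\hat C(r\beta')+\hat C(\beta/r)\le\hat C(\beta')+\hat C(\beta)$.

*Proof.* On $[\beta^\circ,1]$, the function $\hat C$ is convex and nonnegative, and it vanishes on $[\beta^\circ,\beta^{(0)}]$. So it is nondecreasing there, and $t\mapsto\hat C(e^t)$ is convex and nondecreasing where $e^t\ge\beta^\circ$.

Suppose $\beta^\circ>0$. Taking $x=0$ and $y=\beta^\circ$ in (1) forces $C(0)=\infty$. For $t\le\ln\beta^\circ$, the function $C(e^t)$ is lower semicontinuous and midpoint convex, hence convex. It is nonnegative and vanishes at the right endpoint, so it is nonincreasing.

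This proves (i). The two pieces meet at their common minimum, so $\hat C(e^t)$ is convex on all of $(-\infty,0]$.

For (ii), first let $\beta'>0$. The numbers $r\beta'$ and $\beta/r$ lie in $[\beta',\beta]$ and have product $\beta\beta'$, so convexity in $t$ gives the claim. If $\beta'=0$, then either $\hat C(0)=\infty$, or $\beta^\circ=0$ and $\hat C$ is nondecreasing. The claim holds in both cases. ∎

### 4.2 Changing one coordinate

The next lemma shows that nothing is lost by using the relaxed cost. It refines the marginal monotonicity of $f$ found in [4].

**Lemma 4.2** (Removing the Relaxation). Let $0\le\beta\le\mathbf 1-l$ and $\hat C_i(\beta_i)<\infty$. Some $\beta'$, differing from $\beta$ only in coordinate $i$, satisfies
$$f(\beta')+C_i(\beta'_i)\le f(\beta)+\hat C_i(\beta_i).$$

*Proof.* If $\beta_i\le\beta_i^\circ$, take $\beta'=\beta$. Otherwise, let $B^0$ and $z^0$ be the susceptibility matrix and the equilibrium when coordinate $i$ is set to zero, and put $M:=(I-B^0P)^{-1}\ge0$. When coordinate $i$ equals $x$, the equilibrium equation gives
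$$z=z^0+\xi Me_i,\qquad\xi=x\big((Pz)_i-s_i\big)=x(D+r\xi),$$
where $D:=(Pz^0)_i-s_i$ and $r:=(PM)_{ii}\ge0$.

The quantity $1-rx=\det(I-BP)/\det(I-B^0P)$ does not vanish on $[0,1-l_i]$, so it is positive there. Consequently,
$$f=\mathbf 1^Tz^0+(\mathbf 1^TMe_i)\,D\,\frac{x}{1-rx}.$$
If $D\ge0$, this is nondecreasing in $x$, and $\beta'_i=\beta_i^\circ$ works. If $D<0$, it is concave in $x$. Then one of the two points that define $\hat C_i(\beta_i)$ works, by averaging. ∎

## 5 Relaxation and Search Space

This section replaces each opinion by a distribution on a grid. It then shows that a suitably chosen optimum of the relaxation is a mixture of approximate equilibria.

### 5.1 Convex order

All random variables below have finite support, except $\Theta$, which is uniform on $(0,1]$. The quantile function of $U$ is $q_U(\theta):=\min\{t:\Pr[U\le t]\ge\theta\}$. Write $U\preceq V$ if $\mathbb E\phi(U)\le\mathbb E\phi(V)$ for every convex $\phi$. Three standard facts will be used.

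**Fact 5.1** (Convex Order [15][16]).

(i) $U\preceq V$ if and only if $\mathbb EU=\mathbb EV$ and $\mathbb E(U-t)_+\le\mathbb E(V-t)_+$ for all real $t$.

(ii) $U\preceq V$ if and only if they have a coupling with $\mathbb E[V\mid U]=U$.

(iii) For jointly distributed $U,U'$ and $\rho\in[0,1]$,
$$\rho U+(1-\rho)U'\preceq\rho\,q_U(\Theta)+(1-\rho)\,q_{U'}(\Theta).$$

### 5.2 The linear program

If an agent listens to more than two others, compute its weighted average along a chain of auxiliary agents with fixed susceptibility $1$. Each member of the chain listens to two agents, with the appropriate conditional weights. The auxiliary agents are not counted in $f$, and the equilibrium opinions of the original agents do not change.

The expanded network has at most $n^2$ agents. Its horizon is at most $2nH$, because each original step takes at most $n$ new steps. Now every agent $i$ listens to two agents $j(i)$ and $k(i)$, possibly equal, with weights $\rho_i$ and $1-\rho_i$.

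Let $1/\delta$ be an integer and $\Gamma:=\{0,\delta,\dots,1\}$. Fix a $\delta$-menu for every agent, with listed costs $\gamma_i$. An auxiliary agent has the single menu point $1$, at cost zero. For each agent, the variables of the program describe two distributions:

- that of a random opinion $Z_i\in\Gamma$;
- that of a triple $(T_i,T'_i,X_i)$, where $T_i,T_i'\in\Gamma$ and $X_i$ is a menu point.

The *output* of the triple is
$$Y_i:=s_i+X_i\big(\rho_iT_i+(1-\rho_i)T'_i-s_i\big).$$
With $\sim$ denoting equality in distribution, the program is
$$\begin{aligned}
\min\quad&\sum_{i\in[n]}\big(\mathbb EZ_i+\mathbb E\gamma_i(X_i)\big)\\
\text{subject to}\quad&T_i\sim Z_{j(i)},\quad T'_i\sim Z_{k(i)},\quad\mathbb EZ_i=\mathbb EY_i,\\
&\mathbb E(Z_i-t)_+\le\mathbb E(Y_i-t)_+\quad\text{for all }t\in\Gamma,
\end{aligned}\tag{LP}$$
where the constraints range over all agents of the expanded network. It is linear in the probabilities and has polynomial size.

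For $y\in[0,1]$, let $R(y)$ be the random rounding of $y$ to its adjacent grid points with mean $y$. For $t\in\Gamma$, the function $(\cdot-t)_+$ is linear between adjacent grid points. Hence
$$\mathbb E(R(Y)-t)_+=\mathbb E(Y-t)_+\qquad(t\in\Gamma).\tag{4}$$

**Lemma 5.2** (Validity). The optimum of (LP) is at most $\min F+n(H+1)\delta$.

*Proof.* Move each coordinate of a priced optimum to a menu point as in Definition 2.3. By Lemma 2.1, the resulting vector $\beta$ satisfies
$$f(\beta)+\sum_i\gamma_i(\beta_i)\le\min F+n(H+1)\delta.$$
Take $Z_i=R(z_i(\beta))$ and $X_i=\beta_i$, and let $T_i,T'_i$ be independent with the required distributions. Then $\mathbb EY_i=z_i(\beta)$. The inequalities follow from (4) and Jensen's inequality. ∎

### 5.3 Search space

The local distributions in a feasible solution need not come from a single joint distribution. The search will be confined to *maximally spread* optima. These are the optimal solutions that, among all optimal solutions, maximize
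$$\sum_i\sum_{t\in\Gamma}\mathbb E(Z_i-t)_+,\tag{5}$$
where $i$ ranges over the expanded network. One can be found by solving a second linear program.

The next lemma shows that the inputs of an agent can be spread out and aligned at no cost, and that doing so can only spread out its output.

**Lemma 5.3** (Spreading the Inputs). Let a triple $(T,T',X)$ have output $Y$, and suppose $T\preceq U$ and $T'\preceq U'$. There is a triple $(\tilde T,\tilde T',\tilde X)$ with
$$(\tilde T,\tilde T')\sim(q_U(\Theta),q_{U'}(\Theta)),\qquad\tilde X\sim X,$$
whose output $\tilde Y$ satisfies $Y\preceq\tilde Y$.

*Proof.* Put $S:=\rho T+(1-\rho)T'$. Using Fact 5.1(ii), draw $U$ from $T$ and $U'$ from $T'$, independently given $(T,T')$. Jensen's inequality and Fact 5.1(iii) give
$$S\preceq\rho U+(1-\rho)U'\preceq\tilde S:=\rho\,q_U(\Theta)+(1-\rho)\,q_{U'}(\Theta).$$
Use Fact 5.1(ii) again to draw $\tilde S$ from $S$, independently of $X$ given $S$. Then draw the pair $(\tilde T,\tilde T')$ from its conditional distribution given $\tilde S$, and put $\tilde X=X$. We obtain
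$$\mathbb E[\tilde Y\mid S,X]=s+X(S-s)=Y,$$
so $Y\preceq\tilde Y$. ∎

Fix a maximally spread optimum. Let $q_i$ be the quantile function of $Z_i$, and put
$$m_i:=\rho_iq_{j(i)}+(1-\rho_i)q_{k(i)}.$$
Since the opinions cannot be spread any further, aligning the inputs must reproduce them.

**Lemma 5.4** (Alignment). For every agent $i$ there is a pair $(S,X)$ with $S\sim m_i(\Theta)$ and $X\sim X_i$ such that the quantile function $y_i$ of $s_i+X(S-s_i)$ satisfies $|y_i-q_i|\le\delta$ everywhere.

*Proof.* Apply Lemma 5.3 to each triple with $U\sim T_i$ and $U'\sim T'_i$. This gives aligned triples whose outputs satisfy $Y_i\preceq\tilde Y_i$. Put $Z'_i:=R(\tilde Y_i)$. Then $\mathbb EZ'_i=\mathbb EZ_i$, and by (4),
$$\mathbb E(Z'_i-t)_+=\mathbb E(\tilde Y_i-t)_+\ge\mathbb E(Z_i-t)_+\qquad(t\in\Gamma).\tag{6}$$
Both $Z_i$ and $Z'_i$ lie on $\Gamma$, so the two outer expressions are linear in $t$ between grid points. Fact 5.1(i) therefore gives $Z_i\preceq Z'_i$ for every $i$.

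Apply Lemma 5.3 once more, now to the aligned triples, with $U\sim Z'_{j(i)}$ and $U'\sim Z'_{k(i)}$. The new triples have the input distributions required by $Z'$, and their outputs dominate $\tilde Y_i$ in convex order. By the equality in (6), they form a feasible solution of (LP) together with $Z'$.

No mean opinion and no distribution of an $X_i$ has changed, so this solution is optimal. Since (5) was maximal, every inequality in (6) is an equality. Hence $Z_i\sim R(\tilde Y_i)$. Rounding moves a value by at most $\delta$, so it moves every quantile by at most $\delta$. The required pair $(S,X)$ is the weighted input and the menu point of the aligned triple. ∎

The susceptibility in Lemma 5.4 may still be random given the input. Balance allows it to be chosen so that each quantile of the input is sent to the same quantile of the output.

**Lemma 5.5** (Sorting). Let $(S,X)$ satisfy $X\in[0,1]$ and $\mathbb E\hat C(X)<\infty$. Let $m$ and $y$ be the quantile functions of $S$ and $Y:=s+X(S-s)$. There is a step function $\tilde\beta:(0,1]\to[0,1]$, with $\hat C(\tilde\beta)$ finite everywhere, such that
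$$y=s+\tilde\beta\,(m-s)\qquad\text{and}\qquad\int_0^1\hat C(\tilde\beta(\theta))\,d\theta\le\mathbb E\hat C(X).$$

*Proof.* By translation, assume $s=0$. Define
$$c(v,w):=\min\{\hat C(x):x\in[0,1],\ w=xv\},$$
with value $\infty$ if no such $x$ exists. The given coupling has $\mathbb Ec(S,Y)\le\mathbb E\hat C(X)$. Among the couplings of the two distributions that minimize $\mathbb Ec(S,Y)$, choose one that maximizes $\mathbb E[SY]$.

Suppose its support contains $(v,w)$ and $(v',w')$ with $v<v'$ and $w>w'$. As $c$ is finite on the support, $w$ lies between $0$ and $v$, and $w'$ lies between $0$ and $v'$. This excludes $v\le0\le v'$. After negating both points and exchanging their names if necessary, we may assume $0<v<v'$.

Lemma 4.1(ii), with $\beta=w/v$, $\beta'=w'/v'$ and $r=v'/v$, gives
$$c(v,w')+c(v',w)\le c(v,w)+c(v',w').$$
Moving a little mass to $(v,w')$ and $(v',w)$ therefore does not increase $\mathbb Ec(S,Y)$. It strictly increases $\mathbb E[SY]$, a contradiction.

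So the support is a chain, and the coupling is $(m(\Theta),y(\Theta))$. Every value of $(m,y)$ is taken on an interval of positive length. Let $\tilde\beta(\theta)$ attain $c(m(\theta),y(\theta))$. ∎

## 6 Quantile Rounding Algorithm

### 6.1 The main algorithm

For each quantile, Algorithm 1 takes the opinions suggested by (LP) and makes the smallest change of susceptibility that approximately supports them. One pass over the agents then moves the solution onto the menus.

**Algorithm 1: Quantile Rounding**

**Input:** A priced instance with balanced costs; accuracy $\varepsilon>0$.
**Output:** A susceptibility vector $\beta$.

1. Set $\delta\leftarrow1/\lceil6n^2H/\varepsilon\rceil$ and compute the menus.
2. Compute a maximally spread optimum of (LP).
3. For each distinct vector $q(\theta)$ with $\theta\in(0,1]$, build a candidate as follows.
   - (a) For each $i\in[n]$, let $\beta_i$ be the point nearest to $\beta_i^{(0)}$ in the interval
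   $$J_i(\theta):=\big\{x\in[0,1]:|q_i(\theta)-s_i-x(m_i(\theta)-s_i)|\le\delta\big\}.$$
   - (b) For $i=1,\dots,n$, replace $\beta_i$ by the menu point that minimizes $f+\gamma_i$ with the other coordinates held fixed.
4. Return the candidate with the smallest value of $f(\beta)+\sum_i\gamma_i(\beta_i)$.

**Theorem 6.1.** For balanced costs that can be tabulated efficiently, Algorithm 1 runs in time polynomial in the input length, $H$ and $1/\varepsilon$. Its output satisfies
$$F(\beta)\le f(\beta)+\sum_i\gamma_i(\beta_i)\le\min F+\varepsilon.$$

*Proof.* There are at most $n^2|\Gamma|$ distinct vectors $q(\theta)$. Both linear programs have polynomial size and rational data, and evaluating $f$ requires one rational linear system. This gives the running time.

By Lemmas 5.4 and 5.5, every agent has a function $\tilde\beta_i$ with
$$\tilde\beta_i(\theta)\in J_i(\theta),\qquad\int_0^1\hat C_i(\tilde\beta_i(\theta))\,d\theta\le\mathbb E\hat C_i(X_i)\le\mathbb E\gamma_i(X_i).$$
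In particular, each $J_i(\theta)$ is nonempty. For an auxiliary agent, finite cost forces $\tilde\beta_i=1$.

Let $\beta(\theta)$ be the vector chosen in step 3(a). Its coordinate $i$ lies between $\beta_i^{(0)}$ and $\tilde\beta_i(\theta)$. It therefore respects the resistance bounds, and Lemma 4.1(i) gives $\hat C_i(\beta_i(\theta))\le\hat C_i(\tilde\beta_i(\theta))$.

Under $\beta(\theta)$, the vector $q(\theta)$ has residual at most $\delta$ in the expanded network. Lemma 2.1 gives $z_i(\beta(\theta))\le q_i(\theta)+2nH\delta$. Integrating over $\theta$ and applying Lemma 5.2, we find a value of $\theta$ with
$$f(\beta(\theta))+\sum_i\hat C_i(\beta_i(\theta))\le\min F+n(H+1)\delta+2n^2H\delta.$$

During step 3(b), charge each processed agent its listed cost and each remaining agent its relaxed cost. By Lemma 4.2, agent $i$ can pass from its relaxed cost to its true cost without increasing the total. Moving it on to a menu point adds at most $nH\delta+\delta$, by Lemma 2.1 and Definition 2.3. The best menu point does at least as well.

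The total error is therefore at most
$$n(H+1)\delta+2n^2H\delta+n(nH+1)\delta\le6n^2H\delta\le\varepsilon.\qquad∎$$

The output is also within $\varepsilon$ of the strict-budget optimum when the budget is its own cost.

### 6.2 Meeting a budget in expectation

A standard search over the price completes the proof of Theorem 1.1(a). Let $\mathrm{OPT}_b$ denote the optimal value of the expected-budget variant. It is at most the strict-budget optimum.

**Theorem 6.2.** Under the hypotheses of Theorem 6.1, one can find a distribution on at most two vectors with $\mathbb E\operatorname{cost}\le b$ and $\mathbb Ef\le\mathrm{OPT}_b+2\varepsilon$, in time polynomial in the input length, $H$ and $1/\varepsilon$.

*Proof.* At price $\lambda$, Theorem 6.1 returns a vector $\beta^\lambda$ and a rational $g^\lambda\ge\operatorname{cost}(\beta^\lambda)$ with
$$f(\beta^\lambda)+\lambda g^\lambda\le\min\{n,\ \mathrm{OPT}_b+\lambda b\}+\varepsilon.$$
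At $\lambda=(n+\varepsilon)/b$, this forces $g^\lambda\le b$. If $g^\lambda\le b$ already holds at $\lambda=\varepsilon/b$, return that vector.

Otherwise, bisection finds $\lambda_1<\lambda_2\le\lambda_1+\varepsilon/b$ with $g^{\lambda_1}>b\ge g^{\lambda_2}$. Both vectors satisfy $f+\lambda_1g\le\mathrm{OPT}_b+\lambda_1b+2\varepsilon$. Mix them so that $\mathbb Eg=b$. ∎

### 6.3 Concave objectives

The method extends beyond the sum of opinions. The next corollary covers raising the opinions of one group while lowering those of another. It also covers maximizing the polarization $\sum_i(z_i-\frac12)^2$ net of cost.

**Corollary 6.3.** In addition to the hypotheses of Theorem 6.1, suppose each $C_i$ is convex on $[\beta_i^\circ,1]$. Let the functions $\phi_i$ be concave, $1$-Lipschitz and exactly computable in polynomial time at rational points. Then Theorem 6.1 holds with $f$ replaced by $\sum_i\phi_i(z_i)$.

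*Proof.* Use $\mathbb E\phi_i(Z_i)$ in the objective of (LP). By concavity, neither the rounding in Lemma 5.2 nor the spreading in Lemma 5.4 increases this objective, so both lemmas hold. Lemma 4.2 is not needed, because $\hat C_i=C_i$. The error estimates use only the Lipschitz bound. ∎

## 7 The $L_p$-Budgeted Variants

For a fixed rational $p\ge0$, the $L_p$ cost is $C(\beta)=|\beta-\beta^{(0)}|^p$ on $[1-u,1-l]$, with $0^0=0$. For $p>0$, the budget $b$ thus bounds the $p$-th power of the norm of the change.

### 7.1 The threshold

**Corollary 7.1.** The $L_p$ cost is balanced if and only if
$$1-u\ge\frac{1-\alpha^{(0)}}{\max\{p,1\}}.$$

*Proof.* Here $\beta^\circ=\beta^{(0)}$. If $u=\alpha^{(0)}$, then $C$ is infinite below $\beta^\circ$, and (1) holds.

Suppose $u>\alpha^{(0)}$. For $p=0$, condition (1) fails at $y=\beta^\circ$ and any $x\in(1-u,\beta^\circ)$. For $p>0$ and $\beta=e^t\in(1-u,\beta^\circ)$,
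$$\frac{d^2}{dt^2}(\beta^\circ-e^t)^p=p\,\beta\,(\beta^\circ-\beta)^{p-2}(p\beta-\beta^\circ).$$
This is nonnegative throughout the interval exactly when $p(1-u)\ge\beta^\circ$. That inequality requires $p>1$. It also gives $u<1$, so that $C(0)=\infty$ and (1) holds at $x=0$ as well. ∎

### 7.2 Approximation beyond the threshold

Beyond the threshold, an $L_p$ cost with $p\ge1$ can be replaced by a balanced one at a bounded loss. The guarantee below concerns $n-f$, which is the objective of the equivalent maximization problem.

**Corollary 7.2.** Let all agents have $L_p$ costs with $p\ge1$. Choose $r\in(0,1]$ with $u_i-\alpha_i^{(0)}\le r(1-\alpha_i^{(0)})$ for all $i$, and put $\mu:=(1-e^{-r})/r\ge1-1/e$. In time polynomial in the input length, $H$ and $1/\varepsilon$, one can find a distribution on at most two vectors with
$$\mathbb E\operatorname{cost}\le b,\qquad n-\mathbb Ef\ge\mu\,(n-\mathrm{OPT}_b)-\varepsilon.$$

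*Proof.* For each agent, define $\pi(\beta):=\beta^{(0)}\exp(\beta/\beta^{(0)}-1)$ when $\beta<\beta^{(0)}$, and $\pi(\beta):=\beta$ otherwise. Define a new cost by $\tilde C(\pi(\beta)):=C(\beta)$, with value $\infty$ off the image of $\pi$.

Below $\beta^{(0)}$, the new cost equals $(\beta^{(0)}\ln(\beta^{(0)}/x))^p$ on a closed interval that excludes zero. So it is balanced, and a grid in its domain gives a menu. Also $C\le\tilde C$, because $\pi(\beta)$ lies between $\beta$ and $\beta^{(0)}$.

Take a feasible vector $\beta$ and put $\beta'=\pi(\beta)$, coordinate by coordinate. Then $\beta'\ge\beta$. Since $1-e^{-\xi}\ge\mu\xi$ on $[0,r]$, we also have $\mathbf 1-\beta'\ge\mu(\mathbf 1-\beta)$. Hence $w:=\mathbf 1-z(\beta)$ satisfies
$$\mu w=\mu(I-B)(\mathbf 1-s)+BP(\mu w)\le(I-B')(\mathbf 1-s)+B'P(\mu w).$$
As $(I-B'P)^{-1}\ge0$, this gives $\mu w\le\mathbf 1-z(\beta')$.

So $\pi$ turns any distribution feasible for the original costs into one feasible for the new costs, and keeps a fraction $\mu$ of $n-\mathbb Ef$. Apply Theorem 6.2 to the new costs, with accuracy $\varepsilon/2$. ∎

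### 7.3 Limitations of the algorithm

Theorem 1.1(a) does not extend to an arbitrary strict budget.

**Proposition 7.3.** For every fixed rational $p>0$, solving the strict-budget variant with balanced $L_p$ costs to additive error $1$ is NP-hard, even when $H\le4$.

*Proof.* Let a graph $(V,E)$ and an integer $k$ be an instance of the clique problem. Choose inverse-polynomial rationals $\eta,\sigma\in(0,\frac12)$ with
$$(k+1)(1-2\eta)^p>k+\tfrac12,\qquad|E|\sigma^p\le\tfrac12.$$
Put $K:=\lceil(|V|+2)/(\sigma\eta)\rceil$ and $b:=k+\frac12$. Create one stubborn agent with opinion $0$, together with the following agents.

- Each vertex agent has innate opinion $1$, listens to the stubborn agent, and has $\beta\in[0,1]$.
- Each edge agent has innate opinion $\eta$, listens equally to its two endpoints, and has $\beta\in[0,\sigma]$. It has $K-1$ followers.

The vertex and edge agents have $\beta^{(0)}=0$, so their costs are balanced. The horizon is at most $4$.

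The opinion of an edge agent is always at least $\eta-\sigma\eta$. It is below $\eta$ only if both endpoints have $\beta>1-2\eta$, and the budget allows at most $k$ such vertices. If there is no $k$-clique, then every feasible vector has
$$f\ge K\Big(\eta|E|-\sigma\eta\binom k2\Big)+K\sigma\eta.$$
If there is one, set its vertex and edge agents to their largest susceptibilities. This is feasible and gives
$$f\le K\Big(\eta|E|-\sigma\eta\binom k2\Big)+|V|.$$
The two bounds differ by at least $2$. ∎

## 8 Conclusion

When changes of susceptibility are priced or budgeted in expectation, and the horizon is polynomial, one inequality about two agents in series decides the complexity of the Opinion Susceptibility Problem. If the inequality holds and the costs can be tabulated, a maximally spread optimum of a linear program splits into approximate equilibria, which gives an additive approximation scheme. If it fails, two agents form a binary switch, and a network of such switches encodes maximum cut.

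Two questions remain. The running time is polynomial in $H$, which can be exponential in the input length, and it is open whether this dependence can be removed. The best approximation guarantee for each unbalanced cost is also not determined here.

## References

[1] M. H. DeGroot. Reaching a consensus. *Journal of the American Statistical Association* 69, 1974.

[2] N. E. Friedkin and E. C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology* 15, 1990.

[3] R. Abebe, J. Kleinberg, D. Parkes and C. E. Tsourakakis. Opinion dynamics with varying susceptibility to persuasion. *KDD*, 2018. arXiv:1801.07863.

[4] T-H. H. Chan, Z. Liang and M. Sozio. Revisiting opinion dynamics with varying susceptibility to persuasion via non-convex local search. *WWW*, 2019.

[5] C. S. Lee. *Budgeted Opinion Dynamics with Varying Susceptibility to Persuasion.* Final report, The University of Hong Kong, 2021.

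[6] T-H. H. Chan and C. S. Lee. On the hardness of opinion dynamics optimization with $L_1$-budget on varying susceptibility to persuasion. arXiv:2105.04105, 2021.

[7] N. Marumo, A. Miyauchi, A. Takeda and A. Tanaka. A projected gradient method for opinion optimization with limited changes of susceptibility to persuasion. arXiv:2108.09865, 2021.

[8] Y. Tian, A. Sheng, A. Fontan, L. Wang and K. H. Johansson. Susceptibility optimization for wisdom of crowds: a social power reformulation and realization framework. arXiv:2611.03240, 2026.

[9] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

[10] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming* 175, 2019.

[11] M. Landsberger and I. Meilijson. Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion. *Annals of Operations Research* 52, 1994.

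[12] G. G. Lorentz. An inequality for rearrangements. *American Mathematical Monthly* 60, 1953.

[13] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM* 63, 2016.

[14] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.

[15] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 1965.

[16] J. Dhaene, M. Denuit, M. J. Goovaerts, R. Kaas and D. Vyncke. The concept of comonotonicity in actuarial science and finance: theory. *Insurance: Mathematics and Economics* 31, 2002.
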